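# The Price of Non-Gaussian Noise in Structured Bandits with Side-Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret lower bounds are usually proved for Gaussian noise, and upper bounds for sub-Gaussian or finite-variance noise. We determine how far apart these problems can be for an arbitrary finite model class $\mathcal F$ with vector-valued observations. The guarantee of any policy for standard Gaussian noise transfers to unknown sub-Gaussian noise with $O((\log|\mathcal F|)^{1/3})$ observations per Gaussian observation. This factor does not depend on the dimension, the number of decisions or the horizon. The exponent $1/3$ is optimal, even for Gaussian noise with an unknown covariance between $I/2$ and $I$. In particular, removing noise in unknown directions can turn logarithmic regret into linear regret. For every noise class between sub-exponential and finite variance, the optimal exponent is $1$. The main tool is a dimension-free contraction of the Wasserstein distance under Gaussian smoothing.

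## 1 Introduction

Gaussian noise is the standard source of hard instances in bandit theory. In multi-armed and linear bandits, the resulting lower bounds are matched, up to logarithms, by algorithms that only assume sub-Gaussian noise [Lattimore and Szepesvári, 2020], or even only finite variance [Bubeck et al., 2013; Shao et al., 2018]. It is tempting to conclude that the means determine the difficulty of a problem, and that the Gaussian is essentially the worst noise of a given scale.

To make this precise, let $\mathcal F$ be a class of models, each assigning a mean reward and a mean side-observation to every decision. Write $R_T(\mathcal F,\mathcal N)$ for the minimax regret over $T$ rounds when the noise laws are unknown members of a set $\mathcal N$, and let $\mathsf G$ denote standard Gaussian noise. If $m$ observations with noise in $\mathcal N$ are worth one Gaussian observation, then, up to logarithmic factors and an additive $\sqrt T$,

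$$R_T(\mathcal F,\mathcal N)\lesssim m\,R_{\lceil T/m\rceil}(\mathcal F,\mathsf G). \tag{1}$$

What is the smallest $m$ that works for every class?

The general theory of interactive decision-making points to $m\approx\log|\mathcal F|$, because its upper and lower bounds differ by the cost of estimating the model [Foster et al., 2021, 2023]. The classical examples point to $m\approx1$. A direct appeal to the central limit theorem does not decide between them. If one averages $m$ observations in $\mathbb R^d$ and adds Gaussian noise, the unknown covariance can leave an error of Frobenius norm about $\sqrt d/m$.

**Contributions.** We show that for sub-Gaussian noise the answer is $m\approx(\log|\mathcal F|)^{1/3}$. The upper bound is a reduction that applies to arbitrary policies and bounded losses, separately for each model (Theorem 1). It implies (1) (Corollary 2). The matching lower bound uses only Gaussian noise of unknown covariance (Theorem 5). We also show that sub-exponential noise already forces $m\approx\log|\mathcal F|$, which is enough for all noise of finite variance. The results are information-theoretic, and we make no claim about computation.

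### 1.1 Related Work

Heavy-tailed bandits have mostly been studied one model class at a time; see Tajdini et al. [2025] for an account of the linear case. Zhong et al. [2021] give a filtering reduction for symmetric noise. For arbitrary reward classes, Hanneke and Wang [2025] characterize learnability under several noise models, with an exponential gap in sample complexity. Brukhim et al. [2025] study the effect of the Gaussian noise level and leave its general role open. These papers consider scalar observations.

The closest general results are based on the decision-estimation coefficient [Foster et al., 2021, 2023]. Up to logarithms and under regularity conditions, the lower bounds evaluate this coefficient at squared radius $1/T$ and the upper bounds at $\log|\mathcal F|/T$. Chen et al. [2024] replace $\log|\mathcal F|$ by a logarithmic fractional covering number for convex classes. Kirschner et al. [2023] show that, for linear models with side-observations, bounded variance suffices to control the cumulative squared estimation error in expectation. Our finite-variance upper bound uses a Bayesian version of such an estimate, and its order is what this theory predicts. The new results are the cube-root upper bound and the two lower bounds.

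Simulating one experiment from another goes back to Le Cam [1964]; Lou et al. [2024] give efficient simulations for particular known noise families. We handle unknown noise through minimax duality, as in Bubeck et al. [2015], and the entropy budget of Russo and Van Roy [2016].

Our Gaussian coupling (Lemma 3) rests on the convex-order form of Talagrand's comparison theorem, which van Handel [2025] derived from a tensorization argument of J. Liu. Couplings of this type also appear in Hua et al. [2026]. We claim no novelty for that lemma, but include a proof. Chen and Niles-Weed [2022] determine the asymptotic decay of smoothed Wasserstein distances between fixed measures. Lemma 4 is a non-asymptotic, dimension-free bound relative to the initial distance. Eldan et al. [2020] use martingale couplings in related central limit theorems.

## 2 Setting

Let $\Pi$ be a finite decision set. A model is a map $f$ from $\Pi$ to the Euclidean unit ball of $\mathbb R^d$. The first coordinate of $f(\pi)$ is the mean reward $r_f(\pi)$, and the others are mean side-observations. The gaps are $\Delta_f(\pi)=\max_{\pi'}r_f(\pi')-r_f(\pi)$. The learner knows a finite class $\mathcal F$ of models, and we put

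$$H=1+\log|\mathcal F|.$$

An environment consists of a model $f\in\mathcal F$ and a centered noise law for each decision. On playing $\pi_t$, the learner observes $f(\pi_t)+\xi_t$, where $\xi_t$ is a fresh draw from the noise law of $\pi_t$. We consider four sets of noise laws:

- $\mathsf G$: the single law $N(0,I)$.
- $\mathsf{SG}$ (sub-Gaussian): $\mathbb E e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$.
- $\mathsf{SE}$ (sub-exponential): the same inequality for $\|u\|\le1$.
- $\mathsf{FV}$ (finite variance): $\mathbb E\,\xi\xi^\top\preceq I$.

These satisfy $\mathsf G\subset\mathsf{SG}\subset\mathsf{SE}\subset\mathsf{FV}$. The minimax regret is

$$R_T(\mathcal F,\mathcal N)=\inf_{\text{policy}}\ \sup_{f\in\mathcal F,\ \text{noise laws in }\mathcal N}\ \mathbb E\sum_{t=1}^T\Delta_f(\pi_t).$$

**Example (Linear Models).** Let $f_\theta(\pi)=M_\pi\theta$, where $\|M_\pi\|_{\rm op}\le1$ and $\theta$ ranges over a subset of the unit ball of $\mathbb R^p$. The first row of $M_\pi$ is the reward feature, and the other rows specify what else the decision measures. Infinite parameter sets are treated by covering, as explained after Corollary 2.

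Throughout, $C$ and $c$ are positive universal constants that may change from line to line. A random vector $X$ is *$K$-sub-Gaussian* if $\mathbb Ee^{\langle u,X-\mathbb EX\rangle}\le e^{K^2\|u\|^2/2}$ for all $u$. We write $\gamma=N(0,I)$, and $\mathcal W_2$ for the quadratic Wasserstein distance. We use the transport inequality of Talagrand [1996]: for every law $Q$ on $\mathbb R^d$,

$$\mathcal W_2^2(Q,\gamma)\le2\,\mathrm{KL}(Q\|\gamma). \tag{2}$$

## 3 Comparing Noise Classes via Bayesian Simulation

### 3.1 Transferring Gaussian Guarantees

A policy with horizon $n$ plays $\pi_1,\dots,\pi_n$ and then recommends a decision $\pi_{n+1}$. An *$m$-block policy* does the same, but plays each of $\pi_1,\dots,\pi_n$ for $m$ consecutive rounds. Our main result is the following.

**Theorem 1.** *Let $\delta\in(0,1)$, and let $\ell_f:\Pi^{n+1}\to[0,1]$, $f\in\mathcal F$, be arbitrary losses. Fix a policy with horizon $n$, and let $g_f$ be its expected loss under model $f$ and standard Gaussian noise. Suppose that either*

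$$\mathcal N=\mathsf{SG}\ \text{ and }\ m\ge C(H/\delta^2)^{1/3},\qquad\text{or}\qquad\mathcal N=\mathsf{FV}\ \text{ and }\ m\ge CH/\delta^2 .$$

*Then there is an $m$-block policy such that, in every environment with model $f\in\mathcal F$ and noise laws in $\mathcal N$,*

$$\mathbb E\,\ell_f(\pi_1,\dots,\pi_{n+1})\le g_f+\delta .$$

*The guarantee also holds if the data come from any model $f'$ with $\max_\pi\|f'(\pi)-f(\pi)\|\le\delta/(4\sqrt n)$.*

Taking $\ell_f=\mathbf 1\{\Delta_f(\pi_{n+1})>\epsilon\}$ gives a statement about best-arm identification. Sub-Gaussian noise multiplies the sample size by $O(H^{1/3})$, with no logarithmic factors, if the error probability may increase by a fixed constant. For regret we obtain the following.

**Corollary 2.** *Let $m=\lceil CH^{1/3}\rceil$ if $\mathcal N=\mathsf{SG}$, and $m=\lceil CH\rceil$ if $\mathcal N=\mathsf{FV}$. For all $T\ge2$,*

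$$R_T(\mathcal F,\mathcal N)\le C\log T\,\Big(m\,R_{\lceil T/m\rceil}(\mathcal F,\mathsf G)+\sqrt T\log T\Big).$$

The proof is in Appendix B. It also applies to infinite classes, with $|\mathcal F|$ replaced by the size of an internal $1/(16T)$-cover in the norm $\max_\pi\|\cdot\|$. For the linear models above, this gives $m=O((p\log T)^{1/3})$ under sub-Gaussian noise, for every parameter set.

### 3.2 Coupling and Smoothing

We first convert an observation into a standard Gaussian vector while retaining its mean signal.

**Lemma 3.** *There is a universal $C_0\ge1$ with the following property. Every finitely supported $K$-sub-Gaussian vector $Y$ can be coupled with $G\sim\gamma$ so that, conditionally on $Y$, the vector $G$ is $1$-sub-Gaussian with mean $(Y-\mathbb EY)/(2C_0K)$.*

A Bayesian learner can apply this coupling to its predictive distribution. The output is then exactly Gaussian under that distribution, but not under the true model. The discrepancy is bounded by the information that the observation carries about the model. The next lemma shows that adding Gaussian noise contracts the discrepancy.

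**Lemma 4.** *Let $X$ be $K$-sub-Gaussian, let $Z\sim N(\mathbb EX,I)$, and let $W\sim\gamma$ be independent of both. For every $\sigma>0$,*

$$\mathcal W_2(X+\sigma W,\ Z+\sigma W)\le\frac{2(K+2)}{\sigma}\,\mathcal W_2(X,Z).$$

Both lemmas are proved in Appendix A. Together they explain the exponent. The total information is at most $\log|\mathcal F|$. Smoothing at scale $\sigma^2\asymp m$ divides the squared coupling errors by $m$. These errors are martingale differences, so averaging over a block divides their total by a further $m^2$.

**Proof of Theorem 1.**

*Step 1: a finite game.* Put $\beta=\delta/(2\sqrt n)$ and $B=4(d+1)/\beta$. Let $\mathcal Y\ni0$ be a finite $\beta/4$-net of the ball of radius $B$. The learner rounds each observation $y$ to the nearest point of $\mathcal Y$ if $\|y\|\le B$, and to $0$ otherwise. Call the result $Y$.

Since $\mathbb E\|y\|^2\le d+1$, rounding moves the mean by at most $\beta/4+(d+1)/B=\beta/2$. For unit vectors $u$, we also have $|\langle u,Y\rangle|\le|\langle u,\xi\rangle|+2$. Allowing for the misspecification in the statement, it follows that

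$$\|\mathbb EY-f(\pi)\|\le\beta,\qquad\text{and for all unit }u,\quad
\begin{cases}\mathbb E\exp(\langle u,Y\rangle^2/C_1)\le2&(\mathsf{SG}),\\ \mathbb E\langle u,Y\rangle^2\le9&(\mathsf{FV}),\end{cases}\tag{3}$$

where $C_1$ is universal. The moment conditions are preserved by arbitrary mixtures. The first of them implies that $Y$ is $K$-sub-Gaussian for a universal $K$.

A *discrete environment* is a label $f\in\mathcal F$ together with laws on $\mathcal Y$, one per decision, that satisfy (3). Consider the game in which the learner picks an $m$-block policy, the opponent picks a discrete environment, and the learner pays $\mathbb E\ell_f-g_f$. The learner has finitely many deterministic policies. By the minimax theorem, it suffices to achieve average payment at most $\delta$ against each finitely supported prior on discrete environments. Fix such a prior, so that $f$ is now random.

*Step 2: the information budget.* The learner runs the given Gaussian policy with an independent random seed. When that policy requests $\pi_t$, the learner plays it in rounds $s\in\mathcal B_t=\{(t-1)m+1,\dots,tm\}$ and returns a vector $z_t$, defined below.

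Let $\mathcal H_s$ be generated by everything the learner has observed or sampled by the end of round $s$. Define

$$\bar P_s=\mathrm{Law}(Y_s\mid\mathcal H_{s-1}),\qquad P_s=\mathrm{Law}(Y_s\mid\mathcal H_{s-1},f),\qquad J_s=\mathrm{KL}(P_s\|\bar P_s).$$

Denote the means of these laws by $\bar\mu_s$ and $\mu_s$. Both laws satisfy the relevant moment condition in (3), and $\|\mu_s-f(\pi_t)\|\le\beta$ for $s\in\mathcal B_t$. They depend only on $f$ and the finite history of decisions and rounded observations, so the couplings below raise no measurability issues.

The expectation of $J_s$ is the conditional mutual information $I(f;Y_s\mid\mathcal H_{s-1})$. Telescoping the conditional entropy of $f$ gives

$$\sum_{s=1}^{nm}\mathbb EJ_s\le\log|\mathcal F|. \tag{4}$$

The entropy of the unknown noise laws does not enter this bound.

*Step 3: sub-Gaussian noise.* Put $b=2C_0K$. We may assume $m\ge4b^2$. Define $\sigma$ by $b^2(1+\sigma^2)=m/2$, so that $\sigma^2\ge m/(4b^2)$.

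In round $s$, the learner forms the coupling of Lemma 3 for $\bar P_s$, and samples $G_s$ from its conditional law given the observed $Y_s$. With fresh standard Gaussian vectors $W_s$ and $W'_t$, it computes

$$V_s=\bar\mu_s+b\,(G_s+\sigma W_s),\qquad z_t=\frac1m\sum_{s\in\mathcal B_t}V_s+\frac{W'_t}{\sqrt2}.$$

Let $Q_s$ be the law of $G_s$ given $(\mathcal H_{s-1},f)$. By Lemma 3, it has mean $a_s=(\mu_s-\bar\mu_s)/b$ and is sub-Gaussian with constant $\sqrt{1+K^2/b^2}\le2$. The same kernel maps $P_s$ to $Q_s$ and $\bar P_s$ to $\gamma$. Hence (2) and data processing give

$$\mathcal W_2^2\big(Q_s,N(a_s,I)\big)=\mathcal W_2^2(Q_s,\gamma)-\|a_s\|^2\le2J_s .$$

Lemma 4 now yields

$$\mathcal W_2^2\Big(\mathrm{Law}(V_s\mid\mathcal H_{s-1},f),\ N\big(\mu_s,\tfrac m2I\big)\Big)\le\frac{128\,b^2J_s}{\sigma^2}\le\frac{CJ_s}{m}. \tag{5}$$

For the analysis only, sample $\zeta_s$ given $(\mathcal H_{s-1},f,V_s)$ so that $(V_s,\mu_s+\zeta_s)$ is an optimal coupling in (5). Let $\mathcal G_s$ be generated by $f$, $\mathcal H_s$ and $\zeta_1,\dots,\zeta_s$. The earlier $\zeta$'s are computed from $(f,\mathcal H_{s-1})$ and independent randomness, so conditioning on them does not change the law of $V_s$. Thus, given $\mathcal G_{s-1}$, the vector $\zeta_s$ has law $N(0,\frac m2I)$, and $D_s=V_s-\mu_s-\zeta_s$ satisfies

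$$\mathbb E[D_s\mid\mathcal G_{s-1}]=0,\qquad\mathbb E[\|D_s\|^2\mid\mathcal G_{s-1}]\le CJ_s/m .$$

We can therefore write

$$z_t=f(\pi_t)+\bar\zeta_t+E_t+\frac{W_t'}{\sqrt2},\qquad \bar\zeta_t=\frac1m\sum_{s\in\mathcal B_t}\zeta_s,\qquad E_t=\frac1m\sum_{s\in\mathcal B_t}\big(D_s+\mu_s-f(\pi_t)\big).$$

Orthogonality of the $D_s$ and (4) give

$$\sum_{t=1}^n\mathbb E\|E_t\|^2\le\frac{C\log|\mathcal F|}{m^3}+2n\beta^2\le\delta^2. \tag{6}$$

Given $\mathcal G_{(t-1)m}$, the vector $\bar\zeta_t$ has law $N(0,I/2)$, and $W'_t$ is independent of $(\bar\zeta_t,E_t)$. So $z_t-E_t$ has conditional law $N(f(\pi_t),I)$. Conditioning further on $(\bar\zeta_t,E_t)$ and using joint convexity of relative entropy, we obtain

$$\mathrm{KL}\big(\mathrm{Law}(z_t\mid\mathcal G_{(t-1)m})\,\big\|\,N(f(\pi_t),I)\big)\le\mathbb E\big[\|E_t\|^2\mid\mathcal G_{(t-1)m}\big]. \tag{7}$$

*Step 4: finite variance.* Here the learner returns $z_t=\frac1m\sum_{s\in\mathcal B_t}\bar\mu_s+W'_t$. For unit $u$, Cauchy–Schwarz and (3) give

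$$\langle u,\mu_s-\bar\mu_s\rangle^2\le\sum_y\Big(\sqrt{P_s(y)}-\sqrt{\bar P_s(y)}\Big)^2\cdot\sum_y\langle u,y\rangle^2\Big(\sqrt{P_s(y)}+\sqrt{\bar P_s(y)}\Big)^2\le36J_s .$$

Put $E_t=\frac1m\sum_{s\in\mathcal B_t}\bar\mu_s-f(\pi_t)$. By Jensen's inequality and (4),

$$\sum_{t=1}^n\mathbb E\|E_t\|^2\le\frac{72\log|\mathcal F|}m+2n\beta^2\le\delta^2 .$$

Inequality (7) holds by the same convexity argument, with $\mathcal G_s$ generated by $f$ and $\mathcal H_s$.

*Step 5: conclusion.* Compare the law of $(f,\text{seed},z_1,\dots,z_n)$ with its law under true Gaussian feedback. By the chain rule, convexity and (7), the relative entropy is at most $\sum_t\mathbb E\|E_t\|^2\le\delta^2$. Pinsker's inequality bounds the total variation distance by $\delta$. The loss is a $[0,1]$-valued function of this tuple, so the average payment is at most $\delta$. ∎

### 3.3 Matching Lower Bounds

**Theorem 5.** *Let $n,m\ge1$ be integers and $\lambda=\log(2nm)$. For each $\mathcal N\in\{\mathsf{SG},\mathsf{SE}\}$ there is a finite class $\mathcal F$ such that*

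$$R_T(\mathcal F,\mathsf G)\le Cn(\lambda+\log T)\quad\text{for all }T\ge2,\qquad R_T(\mathcal F,\mathcal N)\ge T/2\quad\text{for all }T\le nm/10,$$

*and*

$$\log|\mathcal F|\le\begin{cases}Cm(m+\lambda)^2&\text{if }\mathcal N=\mathsf{SG},\\ C(m+\lambda)&\text{if }\mathcal N=\mathsf{SE}.\end{cases}$$

*For $\mathsf{SG}$, the lower bound uses only noise laws $N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq I$.*

To see that the exponents are optimal, take $n=m$ and $T=\lfloor m^2/10\rfloor$. If Corollary 2 held with block length $\lceil CH^\kappa\rceil$, then $m^2\le(H^\kappa m+m)\,\mathrm{polylog}(m)$. This forces $\kappa\ge1/3$ for $\mathsf{SG}$, where $H=O(m^3)$, and $\kappa\ge1$ for $\mathsf{SE}$, where $H=O(m)$. Table 1 summarizes the result.

| Unknown noise | Optimal factor $m$ in (1), up to logarithms |
|---|---|
| Gaussian, $I/2\preceq\Sigma\preceq I$ | $H^{1/3}$ |
| Sub-Gaussian | $H^{1/3}$ |
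| Sub-exponential | $H$ |
| Covariance at most $I$ | $H$ |

*Table 1: Worst-case cost of one standard Gaussian observation.*

Taking $n=1$ and $m=10T$ gives a class whose regret at horizon $T$ is $O(\log T)$ under standard Gaussian noise, and at least $T/2$ when the covariance may be smaller. A learner who knew the covariance could add the missing noise. The difficulty comes entirely from not knowing it.

The proof is in Appendix C. In both constructions, the learner is rewarded for submitting a vector that correlates with a hidden signal and passes a test that standard Gaussian noise passes. For $\mathsf{SG}$, the vector must not put excess energy in a hidden subspace. The observations reveal the signal together with just such an excess. For $\mathsf{SE}$, the observations are rank-one matrices, and the test bounds the operator norm.

## 4 Conclusion

With side-observations, standard Gaussian noise is not the hardest sub-Gaussian noise. In the worst case over model classes, the gap is the cube root of the model entropy, and it grows to the full entropy under sub-exponential tails. Our regret bounds match up to logarithmic factors, and they assume mean observations of bounded norm. Two questions remain open: whether the cube root persists without this normalization, and whether the reduction can be made efficient for natural classes.

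## A Coupling and Smoothing Proofs

### A.1 Proof of Lemma 3

Talagrand's comparison theorem [Vershynin, 2018, Section 8.6] provides a universal $C_0\ge1$ such that, in every dimension,

$$\mathbb E\max_{a\in\mathcal A}\langle a,X\rangle\le C_0K\,\mathbb E\max_{a\in\mathcal A}\langle a,G\rangle\tag{8}$$

for every finite set $\mathcal A$ and every centered $K$-sub-Gaussian $X$, where $G$ is standard Gaussian.

Let $Y$ take the values $y_i$ with probabilities $\nu_i>0$, and put $x_i=(y_i-\mathbb EY)/(2C_0K)$. We first show that all affine functions $h_i(x)=\langle a_i,x\rangle+b_i$ satisfy

$$\sum_i\nu_ih_i(2x_i)\le\mathbb E\max_ih_i(G). \tag{9}$$

This is the tensorization argument credited in Section 1.1. Draw $I_1,\dots,I_N$ independently from $\nu$. The vector $(2x_{I_1},\dots,2x_{I_N})$ is centered and $1/C_0$-sub-Gaussian. Put $\bar b=\sum_i\nu_ib_i$, fix $\epsilon>0$, and apply (8) to

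$$\mathcal A=\Big\{(a_{i_1},\dots,a_{i_N}):\ \frac1N\sum_jb_{i_j}\ge\bar b-\epsilon\Big\}.$$

The right side of (8) is at most $N(\mathbb E\max_ih_i(G)-\bar b+\epsilon)$. The sequence $(I_j)$ satisfies the constraint with probability tending to one, and all inner products on the left are $O(N)$. So the left side is at least $N\sum_i\nu_i\langle a_i,2x_i\rangle-o(N)$. Letting $N\to\infty$ and then $\epsilon\to0$ proves (9).

Now consider the following smooth function of a tuple of affine functions:

$$\Psi(h)=\mathbb E\log\sum_ie^{h_i(G)}-\sum_i\nu_ih_i(x_i).$$

Since $\sum_i\nu_ix_i=\mathbb EG=0$, adding one affine function to every $h_i$ does not change $\Psi$. We may therefore minimize over the subspace where $\sum_i\nu_ih_i\equiv0$. On that subspace, $\sum_i\nu_ih_i(x_i)=\frac12\sum_i\nu_ih_i(2x_i)$, so (9) gives

$$\Psi(h)\ge\tfrac12\,\mathbb E\max_ih_i(G).$$

The right side is continuous and positively homogeneous. It is strictly positive for $h\neq0$ in the subspace, because there $\max_ih_i\ge0$, with equality only at points where all $h_i$ vanish. Hence $\Psi$ attains its global minimum.

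At a minimizer, put $p_i=e^{h_i}/\sum_je^{h_j}$. Differentiating in $b_i$ and $a_i$ gives

$$\mathbb Ep_i(G)=\nu_i,\qquad\mathbb E[G\,p_i(G)]=\nu_ix_i .$$

Thus $\mathbb P(Y=y_i\mid G)=p_i(G)$ defines a coupling with the required conditional means. Given $Y=y_i$, the law of $G$ has the log-concave density $p_i/\nu_i$ with respect to $\gamma$. By the Brascamp–Lieb inequality [Bakry et al., 2014], such a law and all its exponential tilts have covariance at most $I$. Its log-moment generating function therefore has Hessian at most $I$, so it is $1$-sub-Gaussian. ∎

### A.2 Proof of Lemma 4

We use two standard facts.

- **(F1)** If a weakly continuous curve $(Q_\tau)_{\tau\in[0,1]}$ of laws with finite second moments solves the continuity equation with velocity fields $v_\tau$, then $\mathcal W_2(Q_0,Q_1)\le\int_0^1\|v_\tau\|_{L^2(Q_\tau)}\,d\tau$ [Ambrosio et al., 2008, Theorem 8.3.1].
- **(F2)** If $W\sim\gamma$ is independent of $S$ and $r\in[0,1]$, then $\mathrm{KL}(\mathrm{Law}(rS+\sqrt{1-r^2}\,W)\|\gamma)\le r^2\,\mathrm{KL}(\mathrm{Law}(S)\|\gamma)$. This is entropy decay along the Ornstein–Uhlenbeck semigroup [Bakry et al., 2014, Chapter 5].

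By translation, assume $\mathbb EX=0$. Take an optimal coupling of $X$ and $Z$, independent of $W$, and put

$$U=X-Z,\qquad w^2=\mathbb E\|U\|^2=\mathcal W_2^2(X,Z),\qquad\rho=1/\sigma .$$

The vector $U$ is centered, and it is $(K+1)$-sub-Gaussian by Hölder's inequality.

For $\tau\in[0,1]$, let $O_\tau=\rho(Z+\tau U)+W$. Differentiating $\mathbb E\varphi(O_\tau)$ for smooth, compactly supported $\varphi$ shows that the laws of $O_\tau$ solve the continuity equation with velocity $\rho\,\mathbb E[U\mid O_\tau=\cdot\,]$. By (F1) and scaling,

$$\mathcal W_2(X+\sigma W,Z+\sigma W)=\sigma\,\mathcal W_2(O_1,O_0)\le\int_0^1\Big(\mathbb E\big\|\mathbb E[U\mid O_\tau]\big\|^2\Big)^{1/2}d\tau. \tag{10}$$

Let $U'=U+W'$, with a new independent $W'\sim\gamma$. Then $\mathbb E[U'\mid O_\tau]=\mathbb E[U\mid O_\tau]$, and $U'$ is centered and $(K+2)$-sub-Gaussian. For any law $Q$ with mean $a$, the Donsker–Varadhan inequality gives

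$$\langle u,a\rangle\le\mathrm{KL}(Q\|\mathrm{Law}(U'))+(K+2)^2\|u\|^2/2 .$$

Optimize over $u$ and take $Q=\mathrm{Law}(U'\mid O_\tau)$ to obtain

$$\mathbb E\big\|\mathbb E[U\mid O_\tau]\big\|^2\le2(K+2)^2\,I(U';O_\tau). \tag{11}$$

It remains to bound this mutual information. Write $W=(W_1+W_2)/\sqrt2$ with independent standard Gaussians $W_1,W_2$, and split $O_\tau=A+B$, where

$$A=\rho Z+W_1/\sqrt2,\qquad B=\rho\tau U+W_2/\sqrt2 .$$

Given $U$, the vector $B$ is independent of $(U',A)$. Therefore

$$I(U';O_\tau)\le I(U';A)+I(U';B\mid A)\le I(U';A)+I(U;B).$$

Comparing the conditional law of $B$ with $N(0,I/2)$ gives $I(U;B)\le\rho^2w^2$. In the same way, $I(U';U)\le w^2/2$.

The vector $A$ is a multiple of $rZ+\sqrt{1-r^2}\,W_1$, where $r^2=\rho^2/(\rho^2+1/2)\le2\rho^2$. Apply (F2) conditionally on $U'$. Since $Z\sim\gamma$, and since $Z$ and $U'$ are independent given $U$,

$$I(U';A)\le2\rho^2I(U';Z)\le2\rho^2I(U';U)\le\rho^2w^2 .$$

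Hence $I(U';O_\tau)\le2\rho^2w^2$. Substituting into (11) and (10) gives the bound $2(K+2)\rho w$. ∎

## B Proof of Corollary 2

Let $n=\lceil T/m\rceil$. Fix $R>R_n(\mathcal F,\mathsf G)$ and a Gaussian policy with worst-case regret at most $R$. Apply Theorem 1 with $\delta=1/4$ and

$$\ell_f=\mathbf 1\Big\{\sum_{t\le n}\Delta_f(\pi_t)>4R\Big\}.$$

Markov's inequality gives $g_f\le1/4$. With probability at least $1/2$, the resulting policy therefore has cumulative gap at most $B=4mR+1$ over its first $T$ rounds. For an infinite class, apply this argument to an internal $1/(16T)$-cover. Each gap changes by at most $1/(8T)$, which the added $1$ absorbs.

We raise the success probability by balancing and elimination, as in Pacchiano et al. [2020]. Take $k=\lceil\log_2T\rceil$ independent copies of the policy, each using its own observations. The *score* of a copy is the sum of its observed rewards, each clipped to $[-\sqrt T,\sqrt T]$.

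Observed rewards have second moment at most $2$, so clipping shifts each conditional mean by at most $2/\sqrt T$. The centered score increments are bounded by $2\sqrt T$, and their conditional variances sum to at most $2T$. Put $w=C\sqrt T\log T$. By Freedman's inequality, with probability at least $1-T^{-2}$, a copy's score stays within $w$ of its cumulative mean reward throughout $T$ steps.

Play the surviving copies in turn. After every sweep, remove each copy whose score is more than $B+2w$ below the highest surviving score.

For the analysis, extend every copy to $T$ steps. With probability at least $1-2/T$, all scores are accurate to within $w$ and some copy has cumulative gap at most $B$. Work on this event, and let $r^*$ be the optimal mean reward. After $t$ sweeps, that copy has score at least $tr^*-B-w$, while no score exceeds $tr^*+w$. It is therefore never removed.

Any copy that survives sweep $t$ has score at least $tr^*-2B-3w$, and hence cumulative gap at most $2B+4w$. Its next step adds at most $2$. The expected regret is thus at most $k(2B+4w+2)+4$. Letting $R$ decrease to $R_n(\mathcal F,\mathsf G)$ completes the proof. ∎

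## C Proof of Theorem 5

### C.1 From Test Problems to Model Classes

Fix integers $n,m,L\ge1$ and $\mathcal N\in\{\mathsf{SG},\mathsf{SE}\}$. A *test problem* consists of a prior on a parameter $\theta\in\mathbb R^p$ and, for each $\theta$, a set $A_\theta\subset\mathbb R^d$ and a law $Q_\theta$ on $\mathbb R^d$. The mean $v_\theta$ of $Q_\theta$ has norm at most one, and the centered law belongs to $\mathcal N$. Given $\theta$, let $Y\sim Q_\theta^{\otimes m}$. We require the following.

- **(T1)** For every $\theta$, the law $N(\sqrt L\,v_\theta,I)$ gives $A_\theta$ probability at least $1/2$.
- **(T2)** Any list of $nm$ points computed from $Y$ meets $A_\theta$ with probability at most $1/20$.
- **(T3)** The marginal law of $Y$ is within total variation distance $1/20$ of a mixture of laws $Q^{\otimes m}$ with $Q\in\mathcal N$.
- **(T4)** The laws $Q_\theta^{\otimes m}$ have densities $q_\theta$ with respect to a fixed probability measure $P_0$, and $\int q_\theta^2\,dP_0\le e^h$. For each $x$, the set $\{\theta:x\in A_\theta\}$ is empty or an intersection of at most two half-spaces.

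**Lemma 6.** *Given a test problem, there is a class $\mathcal F$ with $\log|\mathcal F|\le C(h+\log(2nmp))$ such that $R_T(\mathcal F,\mathsf G)\le Cn(L+\log T)$ for all $T\ge2$, and $R_T(\mathcal F,\mathcal N)\ge T/2$ for all $T\le nm/10$.*

**Proof.** *A finite prior.* We use random subsampling, in the manner of Wyner [1975]. Draw $\theta_1,\dots,\theta_N$ independently from the prior. Let $\mathcal S$ consist of $\mathbb R^p$ and all unions of $nm$ sets of the form $\{\theta:x\in A_\theta\}$. By Sauer's lemma, $\mathcal S$ has at most $1+(N+1)^{2nm(p+1)}$ traces on $N$ points. Put

$$\Gamma(y)=\sup_{S\in\mathcal S}\Big|\frac1N\sum_{j=1}^Nq_{\theta_j}(y)\mathbf 1_S(\theta_j)-\mathbb E_\theta\big[q_\theta(y)\mathbf 1_S(\theta)\big]\Big| .$$

Symmetrization and Massart's finite-class lemma give

$$\mathbb E\,\Gamma(y)\le C\sqrt{\frac{nmp\log(N+1)}N}\,\sqrt{\mathbb E_\theta\, q_\theta(y)^2}.$$

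By Cauchy–Schwarz and (T4), the last factor has $P_0$-integral at most $e^{h/2}$. So for $N=\lceil(Cnmp\,e^h)^2\rceil$, some sample satisfies $\int\Gamma\,dP_0\le1/20$. Under the uniform prior on this sample, (T2) and (T3) hold with $1/10$ in place of $1/20$.

*The class.* There is one model for each pair $(i,\theta)\in[n]\times\{\theta_1,\dots,\theta_N\}$. Observations lie in $\mathbb R\times\mathbb R^d$, and there are two kinds of decisions.

- *Probe* $j\in[n]$ has mean $(0,\mathbf 1\{j=i\}v_\theta)$.
- *Guess* $(j,x)\in[n]\times\mathbb R^d$ has mean $(\mathbf 1\{j=i,\ x\in A_\theta\},0)$.

Identifying guesses that have the same mean in every model makes the decision set finite. By (T1), the optimal reward is $1$.

*Gaussian noise.* The learner works in phases. In each phase it plays every probe $j$ exactly $L$ times, and lets $x_j$ be the sum of the side-observations divided by $\sqrt L$. It then plays each guess $(j,x_j)$ exactly $\lceil16\log T\rceil$ times, and commits to the first one whose average reward exceeds $1/2$.

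Each of these tests errs with probability at most $T^{-2}$. By (T1), each phase ends in a commitment with probability at least $3/8$. A wrong commitment has total probability at most $1/T$. The regret is therefore at most $Cn(L+\log T)$.

*Noise in $\mathcal N$.* Draw $i$ and $\theta$ uniformly. The side-observations of probe $i$ have law $Q_\theta$. Each other probe receives a centered law, drawn independently from the mixing distribution in (T3). All remaining noise coordinates are independent standard Gaussians.

Consider the *blind run*, in which every guess has mean zero. It agrees with the true run until the first rewarding guess has been played. Let $\mathcal E$ be the event that the blind run plays probe $i$ more than $m$ times. This event depends on the side-observations of probe $i$ only through the first $m$.

Giving probe $i$ a law drawn like those of the other probes thus changes $\mathbb P(\mathcal E)$ by at most $1/10$. After this change, the blind run is independent of $i$. At most $T/m$ probes are played more than $m$ times, so

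$$\mathbb P(\mathcal E)\le\frac T{nm}+\frac1{10}\le\frac15 .$$

The guesses made before the $(m+1)$-st play of probe $i$ form a list of at most $nm$ points. This list is computed from $Y$ and from randomness independent of $(\theta,Y)$, so it meets $A_\theta$ with probability at most $1/10$. With probability at least $7/10$, no rewarding decision is played, and the cumulative gap equals $T$. ∎

In both test problems below, we set

$$L=\lceil C_2\lambda\rceil,\qquad k=\lceil C_3(m+L)^2\rceil,$$

where $C_2$ and then $C_3$ are sufficiently large universal constants. In particular, $m,L\le\sqrt k$.

Each prior involves a Gaussian signal whose squared norm has mean $1/4$ and variance $O(1/k)$. We condition on this squared norm lying in $[1/16,1/3]$. By Chebyshev's inequality, this changes the joint law of $(\theta,Y)$ by at most $0.01$ in total variation. We verify (T1) and (T4) under the conditioning. We verify (T2) and (T3), with error at most $0.02$, without it.

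### C.2 Gaussian Noise with Unknown Covariance

Let $d=2k$. Let $P$ be the orthogonal projection onto a uniformly random $k$-dimensional subspace $V$, and draw $v\sim N(0,P/(4k))$. Put $\theta=(v,P)$, $Q_\theta=N(v,(I+P)/2)$, and

$$A_\theta=\big\{x:\ \|x\|^2\le30k,\quad x^\top(2P-I)x\le10\sqrt k,\quad\langle x,v\rangle\ge\sqrt L/32\big\}.$$

*(T1).* Let $x=\sqrt L\,v+g$ with $g\sim\gamma$. Then $\mathbb E\|x\|^2\le3k$. The matrix $2P-I$ is orthogonal, has trace zero and fixes $v$. So the quadratic form has mean at most $L\le\sqrt k$ and variance at most $4k+4L\le8k$. Finally, $\langle x,v\rangle$ has mean at least $\sqrt L/16$ and variance at most $1$. By Markov's and Chebyshev's inequalities, each of the three constraints fails with probability at most $1/10$.

*(T2).* Write $Y_j=Y'_j+g'_j/\sqrt2$, where $Y'_j=v+Pg_j/\sqrt2$ and the $g_j,g'_j$ are independent standard Gaussians. It suffices to treat a learner who sees $Y'=(Y'_1,\dots,Y'_m)$.

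Let $S$ be the span of these vectors, which has dimension $m$ almost surely. The law of $(V,Y')$ is invariant under the orthogonal group. Hence, given $Y'$, we have $V=S\oplus V'$, where $V'$ is a uniformly random $(k-m)$-dimensional subspace of $S^\perp$.

Given $(V,Y')$, the signal $v$ is Gaussian with covariance $P/(4k+2m)$ and mean

$$\hat v=\frac1{2k+m}\sum_jY'_j\in S.$$

This mean satisfies

$$\mathbb E\|\hat v\|^2=\frac14-\frac k{4k+2m}\le\frac m{8k}.$$

So $\|\hat v\|^2\le k^{-1/2}$ with probability at least $0.99$. Fix such a $Y'$ and a point $x$ with $\|x\|^2\le30k$. Decompose $x=x_S+x_\perp$ along $S$ and $S^\perp$.

Suppose first that $\|x_S\|^2\le L\sqrt k/64^2$. Then $\langle x,\hat v\rangle\le\sqrt L/64$. Given $(V,Y')$, the variable $\langle x,v-\hat v\rangle$ is a centered Gaussian with variance at most $7.5$. The third constraint therefore holds with probability at most $e^{-cL}$.

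Suppose instead that $\|x_S\|^2>L\sqrt k/64^2$. With $P'$ the projection onto $V'$,

$$x^\top(2P-I)x=\|x_S\|^2+\big(2\|P'x_\perp\|^2-\|x_\perp\|^2\big).$$

The term in brackets has conditional mean $-m\|x_\perp\|^2/(2k-m)\ge-30\sqrt k$. It is distributed as $\|x_\perp\|^2$ times a $2$-Lipschitz function of a uniform unit vector in $S^\perp$. By concentration on the sphere, it deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/k}$. The second constraint requires a deviation of at least $(L/64^2-40)\sqrt k$, which has probability at most $2e^{-cL^2}$.

In both cases, $\mathbb P(x\in A_\theta\mid Y')\le2e^{-cL}$. A list of $nm$ points thus succeeds with probability at most $0.01+2nm\,e^{-cL}\le0.02$.

*(T3).* Compare with the same construction at $v=0$, which is a mixture of the laws $N(0,(I+P)/2)^{\otimes m}$. Fix $P$ and an orthonormal basis of $V$. The $k$ coordinate rows of $Y'$ are independent with law $N(0,\frac12I_m+\frac1{4k}\mathbf 1\mathbf 1^\top)$. At $v=0$, their law is $N(0,\frac12I_m)$. The relative entropy is

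$$\frac k2\Big(\frac m{2k}-\log\Big(1+\frac m{2k}\Big)\Big)\le\frac{m^2}{16k}.$$

Pinsker's inequality and data processing give (T3).

*(T4).* A Gaussian integral gives $\int(dQ_\theta/d\gamma)^2\,d\gamma=(4/3)^{k/2}e^{\|v\|^2}\le e^k$, so we may take $h=mk$. For fixed $x$, the first constraint does not involve $\theta$, and the other two are linear in $(v,P)$.

Lemma 6, with $p=d+d^2$, gives $\log|\mathcal F|\le Cm(m+\lambda)^2$. Every noise law used is Gaussian with covariance between $I/2$ and $I$. This proves the first case of Theorem 5.

### C.3 Sub-Exponential Noise

Identify $\mathbb R^d$ with the $k\times k$ matrices under the Frobenius inner product. The parameter $\theta=M$ has independent $N(0,\tau)$ entries, where $\tau=1/(4k^2)$. For independent $y,g\sim N(0,I_k)$, put $w=My+g$. Let $Q_\theta$ be the law of $wy^\top/8$, so that $v_\theta=M/8$. Define

$$A_\theta=\big\{x:\ \|x\|_{\rm op}\le30\sqrt k,\quad\langle x,M\rangle\ge\sqrt L/256\big\}.$$

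We first check that the noise is in $\mathsf{SE}$. For a matrix $u$, we can write $\langle u,wy^\top/8\rangle=z^\top Bz$, where $z=(y,g)$ is standard Gaussian and $B$ is symmetric with

$$\|B\|_F\le\tfrac18\big(\|M^\top u\|_F+\|u\|_F\big)\le\|u\|_F/4 .$$

If $\|u\|_F\le1$, the eigenvalues $b_i$ of $B$ lie in $[-1/4,1/4]$. Hence

$$\log\mathbb Ee^{z^\top Bz-\operatorname{tr}B}=\sum_i\big(-\tfrac12\log(1-2b_i)-b_i\big)\le2\|B\|_F^2\le\|u\|_F^2/2 .$$

*(T1).* Let $x=\sqrt L\,M/8+G$, where $G$ is a standard Gaussian matrix. Then $\mathbb E\|x\|_{\rm op}\le\sqrt L+2\sqrt k\le3\sqrt k$. The inner product $\langle x,M\rangle$ has mean at least $\sqrt L/128$ and variance at most $1$. Each constraint fails with probability at most $1/10$.

*(T2).* Give the learner the pairs $(y_j,w_j)_{j\le m}$. This is Bayesian linear regression. The posterior rows of $M$ are independent Gaussians with covariance

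$$\Big(\tau^{-1}I+\sum_jy_jy_j^\top\Big)^{-1}\preceq\tau I,$$

and their means lie in the span of the $y_j$. The posterior mean $\hat M$ therefore has rank at most $m$. Subtracting the posterior variance from the prior variance gives

$$\mathbb E\|\hat M\|_F^2\le k\tau^2\,\mathbb E\sum_j\|y_j\|^2=\frac m{16k^2}.$$

Its nuclear norm thus satisfies $\mathbb E\|\hat M\|_*^2\le m^2/(16k^2)$, and $\|\hat M\|_*\le k^{-1/2}$ with probability at least $0.99$.

On this event, fix $x$ with $\|x\|_{\rm op}\le30\sqrt k$. The posterior law of $\langle x,M\rangle$ is Gaussian, with mean at most $\|x\|_{\rm op}\|\hat M\|_*\le30$ and variance at most $\tau\|x\|_F^2\le225$. So $x\in A_\theta$ has posterior probability at most $e^{-cL}$. A list of $nm$ points succeeds with probability at most $0.01+nm\,e^{-cL}\le0.02$.

*(T3).* Compare with $M=0$. Let $\Lambda$ be the Gram matrix of $y_1,\dots,y_m$. Given these vectors, the $k$ rows of $(w_1,\dots,w_m)$ are independent with law $N(0,I_m+\tau\Lambda)$. At $M=0$, their law is $N(0,I_m)$. The relative entropy is at most

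$$\frac{k\tau^2}4\,\mathbb E\|\Lambda\|_F^2\le\frac{k\tau^2}4\,\mathbb E(\operatorname{tr}\Lambda)^2\le\frac{3m^2}{64k}.$$

Pinsker's inequality and data processing again give (T3).

*(T4).* The likelihood ratio of $(y,w)$ with respect to its law at $M=0$ has second moment

$$\mathbb Ee^{\|My\|^2}=\det(I-2M^\top M)^{-1/2}\le(1-2\|M\|_F^2)^{-1/2}\le\sqrt3 .$$

By data processing, we may take $h=m$. For fixed $x$, the only constraint that involves $M$ is linear.

Lemma 6, with $p=k^2$, gives $\log|\mathcal F|\le C(m+\lambda)$. This proves the second case of Theorem 5. ∎
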